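# Decentralized Multi-Task Stochastic Optimization With Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ agents with stochastic convex costs, in which the $d$-dimensional decisions of neighbors must lie within prescribed distances of one another. The known $O(T^{-1/2})$ guarantees for this problem get worse as constraints are added. We ask how many samples the constraints save. For every graph, all radii, and $d\gtrsim\log n$, the minimax excess cost with $T$ samples per node is $\Theta(\mathcal K/\sqrt T)$, with universal constants. Here $\mathcal K^2$ is the least total effective resistance to ground obtainable when each edge's conductance is priced at its squared radius and the budget is one.

The upper bound is attained without choosing any edge weights: each node receives auxiliary coordinates, and a constant force acts on one of them. The same estimator adapts to the instance and is locally optimal at every problem with $\Omega(\log n)$ flat directions. We also give a decentralized algorithm with compressed communication whose output is always feasible. It attains $O(\mathcal K/\sqrt T)$ with sample feedback and $O(\mathcal K\sqrt{d/T})$ with two-point bandit feedback, plus an $O(T^{-1}\log T)$ term that carries all dependence on the compression. Both leading terms are optimal.

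## 1 Introduction

In decentralized multi-task optimization, each node has its own decision, and neighboring decisions are tied by inequality constraints. Koppel, Sadler and Ribeiro [1] studied this model, with proximity constraints as the main example. Cao and Başar [2] added quantization. Singh, Cao, Diggavi and Başar [3] obtained exact convergence with any contractive compressor, under both sample and two-point bandit feedback.

Consider $m$ edges, decisions of norm at most $R$, gradients of size $G$, and compression factor $\omega$. The bound of [3] on the excess cost per node is then of order at least $GR\sqrt m/(\omega\sqrt T)$, and $d$ times larger for bandit feedback. An unconstrained node working alone achieves $GR/\sqrt T$. These results therefore show no statistical benefit from relating the tasks.

For consensus, the benefit is the familiar factor $\sqrt n$, and current work concerns how soon it appears [4, 5]. Minimax rates are also known for personalized learning when the unconstrained minimizers are assumed to lie near a common center [6, 7]. In the model of [1–3] there is no such assumption, and the constraints can have any topology.

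The closest earlier results are those of Maurer [8] and of Wang, Wang, Kolar and Srebro [9]. They measure relatedness by one prescribed weighted Laplacian and bound the excess cost through the trace of its inverse. The latter paper uses stability, and for smooth costs it gives a Laplacian-preconditioned accelerated method with all-to-all communication. These are upper bounds for a fixed weighting, and uniform weights can lose a power of $n$ (Section 5).

We determine the optimal rate when every edge carries its own constraint. The answer is a grounded form of the minimum total effective resistance of Ghosh, Boyd and Saberi [10].

### 1.1 Contributions

- **An estimator that finds its own weights.** Its excess cost is at most the minimum, over all Lagrange multipliers, of the dual suboptimality plus $16/T$ times the total resistance (Theorem 1). This gives $O(\mathcal K/\sqrt T)$ in the worst case. It gives $O(1/T)$, without strong convexity, when enough constraints have positive multipliers.
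- **Matching lower bounds.** The same expression bounds the risk of every algorithm from below, near every problem with $\Omega(\log n)$ flat directions (Theorem 2). This determines the minimax risk on every network, for every $T$, with or without a ridge term.
- **Optimal rates under compression.** A decentralized method attains the optimal leading term in both feedback models, for nonsmooth costs and with no constraint violation (Theorem 3).

Given the best weights, an upper bound of the optimal worst-case order could also be derived by the method of [9]. To our knowledge, the estimator, its instance-dependent bound, the lower bounds on general networks, and the optimal compressed rates are new.

The results have three limits. They cover proximity constraints, whereas [3] allows general convex pairwise constraints. For $d\ll\log n$, a polylogarithmic gap remains. Theorem 3 matches the lower bounds only after an explicit transient.

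### 1.2 Paper Organization

Section 2 sets up the problem. Section 3 gives the estimator and the lower bounds. Section 4 treats compressed communication, and Section 5 evaluates the rate on specific networks. The appendices prove the auxiliary lemmas.

## 2 Problem Formulation

Let $(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=[n]$, $m$ edges, and neighbor sets $\mathcal N_i$. Node $i$ has a cost $f_i(\cdot,\xi_i):\mathbb R^d\to\mathbb R$, where $\xi_i$ has an unknown distribution $\mathcal P_i$.

The decisions $\mathbf x_i$ are the rows of $\mathbf x\in\mathbb R^{n\times d}$. Norms and inner products of matrices are Frobenius, and $\|\mathbf x\|_H^2=\operatorname{tr}(\mathbf x^{\mathsf T}H\mathbf x)$. Given $r_{ij}>0$, $R>0$ and $\mu\ge0$, the problem is

$$
\begin{aligned}
\min_{\mathbf x}\quad &F(\mathbf x)=\sum_{i=1}^n\mathbb E f_i(\mathbf x_i,\xi_i)+\frac\mu2\|\mathbf x\|^2\\
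\text{subject to}\quad&\|\mathbf x_i-\mathbf x_j\|\le r_{ij}\ \ (\{i,j\}\in\mathcal E),\qquad \|\mathbf x_i\|\le R\ \ (i\in[n]).
\end{aligned}\tag{1}
$$

The case $\mu=0$ is the proximity-constrained problem of [3].

We add a *ground* node $0$, whose row is always zero, and join it to every node by an edge of radius $R$. There are then $M=m+n$ edges, and sums over $e$ include all of them. With $\Delta_e\mathbf x=\mathbf x_i-\mathbf x_j$ for $e=\{i,j\}$, the feasible set is
$$\mathcal F=\{\mathbf x:\|\Delta_e\mathbf x\|\le r_e\text{ for all }e\}.$$
Let $\mathbf x^*$ be a solution and $F^*=F(\mathbf x^*)$. An algorithm must return some $\hat{\mathbf x}\in\mathcal F$, and its *risk* is $\mathbb EF(\hat{\mathbf x})-F^*$.

Each node makes $T$ oracle calls. Every call uses a fresh sample, independent across calls and nodes. As in [3], there are two kinds of oracle.

(i) *Sample feedback:* the call reveals $\xi_i$, and hence the function $f_i(\cdot,\xi_i)$.

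(ii) *Bandit feedback:* the node chooses two points and learns the values of $f_i(\cdot,\xi_i)$ there.

Messages in Section 4 pass through the following operator.

**Definition 1** ([11]). A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a compressor with factor $\omega\in(0,1]$ if $\mathbb E\|\mathcal C(\mathbf v)-\mathbf v\|^2\le(1-\omega)\|\mathbf v\|^2$ for all $\mathbf v$. Each use has fresh randomness.

**The electrical network.** Let $G_i>0$ be the known gradient bounds of Assumption A.2 below, and put $\mathbf G=\operatorname{diag}(G_i)$. For $\lambda\in\mathbb R_+^M$, let $L_\lambda$ be the grounded Laplacian, so that $\|\mathbf x\|_{L_\lambda}^2=\sum_e\lambda_e\|\Delta_e\mathbf x\|^2$. Define
$$
H_\lambda=\mu I+L_\lambda,\qquad \rho_i(\lambda)=(H_\lambda^{-1})_{ii},\qquad \mathcal R(\lambda)=\sum_iG_i^2\rho_i(\lambda),\qquad c(\lambda)=\sum_e\lambda_er_e^2 .
$$
We set $\mathcal R(\lambda)=\infty$ if $H_\lambda$ is singular. For $\mu=0$, the number $\rho_i(\lambda)$ is the effective resistance from $i$ to ground under conductances $\lambda$.

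The dual function of (1) is
$$\mathcal D_F(\lambda)=\inf_{\mathbf x}\Big\{F(\mathbf x)+\tfrac12\|\mathbf x\|_{L_\lambda}^2\Big\}-\tfrac12c(\lambda).$$
Our bounds are stated in terms of
$$
\Psi_F(\tau)=\inf_{\lambda\ge0}\Big\{F^*-\mathcal D_F(\lambda)+\frac{\tau^2}{2}\mathcal R(\lambda)\Big\},\qquad\tau>0.\tag{2}
$$
When all $f_i$ vanish, we call this function $\Psi_0$. Thus $\Psi_0(\tau)=\frac12\inf_\lambda\{c(\lambda)+\tau^2\mathcal R(\lambda)\}$. For $\mu=0$, optimizing the scale of $\lambda$ gives
$$
\Psi_0(\tau)=\tau\mathcal K,\qquad \mathcal K^2:=\min_{\lambda\ge0,\ c(\lambda)\le1}\mathcal R(\lambda).\tag{3}
$$

## 3 Optimal risk with Sample feedback

### 3.1 Algorithm: Sample Feedback

Plain empirical minimization can overfit in high dimension, even at a single node [12, 13]. We regularize it by enlarging each decision. Node $i$ receives $n$ auxiliary coordinates, which form row $i$ of a matrix $Y\in\mathbb R^{n\times n}$. Set
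$$
\begin{aligned}
\mathcal F^+&=\{(\mathbf x,Y):\|\Delta_e\mathbf x\|^2+\|\Delta_eY\|^2\le r_e^2\text{ for all }e\},\\
J_{F,\tau}(\mathbf x,Y)&=F(\mathbf x)+\frac\mu2\|Y\|^2-\tau\langle\mathbf G,Y\rangle .
\end{aligned}
$$

> **Algorithm 1: Lifted empirical minimization**
>
> 1. Form $\widehat F$ by replacing each expectation in (1) with the average over that node's $T$ samples.
> 2. With $\tau=\sqrt{2/T}$, compute the minimizer $(\hat{\mathbf x},\widehat Y)$ of $J_{\widehat F,\tau}$ over $\mathcal F^+$.
>
> **Output:** $\hat{\mathbf x}$.

Step 2 is itself an instance of (1), on the same graph and in dimension $d+n$. The only term that is new at node $i$, apart from the ridge, is $-\tau G_iY_{ii}$. It does not depend on the topology.

The added forces pull the nodes in mutually orthogonal directions. They can be balanced only if the multipliers of the constraints form a network of low resistance. Those multipliers then stabilize $\hat{\mathbf x}$.

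### 3.2 Main Results

We assume the following, where $\nabla f_i$ denotes a measurable choice of subgradient.

**A.1.** Each $f_i(\cdot,\xi_i)$ is convex on $\mathbb R^d$, and $\mathbb E|f_i(\mathbf v,\xi_i)|<\infty$ for all $\mathbf v$.

**A.2.** For all $\mathbf v\in\mathbb R^d$, we have $\mathbb E\|\nabla f_i(\mathbf v,\xi_i)\|^2\le G_i^2$.

These are the convexity and moment assumptions of [3], stated on all of $\mathbb R^d$. We do not require nonnegative costs. Theorem 1 uses A.2 only for $\|\mathbf v\|\le R$.

**Theorem 1.** *Under A.1–A.2, for every $T\ge1$, Algorithm 1 satisfies*
$$
\mathbb EF(\hat{\mathbf x})-F^*\le\Psi_F\Big(\sqrt{32/T}\Big)=\min_{\lambda\ge0}\Big\{F^*-\mathcal D_F(\lambda)+\frac{16}{T}\mathcal R(\lambda)\Big\}.
$$

In particular, if $\lambda^\circ$ is an optimal multiplier for (1), the risk is at most $16\mathcal R(\lambda^\circ)/T$. This is finite whenever edges with positive multipliers connect every node to ground.

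For the converse, call the costs *flat* along a subspace $V\subseteq\mathbb R^d$ if every $f_i(\cdot,\xi_i)$ is invariant under translations by $V$. Identify $V$ with $\mathbb R^{d'}$, where $d'=\dim V\ge1$, and write $\mathbf v^V$ for the component of $\mathbf v$ in $V$.

Put $\kappa=d'$ for sample feedback and $\kappa=2$ for bandit feedback, and let
$$
\alpha=2\sqrt{1+\frac{\ln(12M)}{d'}},\qquad h=\frac1{8\alpha}\sqrt{\frac{d'}{\kappa T}} .
$$
For a sign matrix $\mathbf S\in\{\pm1\}^{n\times d'}$, consider the perturbed costs
$$
f_i(\mathbf v,\xi_i)-G_i\langle\boldsymbol\eta_i,\mathbf v^V\rangle,\qquad \boldsymbol\eta_i\sim N\Big(\frac{h\,\mathbf S_i}{\sqrt{d'}},\frac{I}{2d'}\Big).\tag{4}
$$
A sample is now an independent pair $(\xi_i,\boldsymbol\eta_i)$. Denote the resulting objective by $F_{\mathbf S}$.

**Theorem 2.** *Suppose the $f_i$ are flat along $V$, satisfy A.1, and satisfy A.2 with $G_i/2$ in place of $G_i$. Let $T\ge d'/\kappa$. Then the costs (4) satisfy A.1–A.2. For uniformly random $\mathbf S$, every algorithm, even a centralized one that knows the unperturbed problem, has*
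$$
\mathbb E\big[F_{\mathbf S}(\hat{\mathbf x})-F_{\mathbf S}^*\big]\ge\Psi_F\Big(\frac1{32\alpha^2}\sqrt{\frac{d'}{\kappa T}}\Big).
$$
*Under sample feedback, the same expectation for Algorithm 1 is at most $\Psi_F(6/\sqrt T)$.*

If $d'\ge\ln(12M)$, then $\alpha^2\le8$. By Lemma 1(c) below, the two sample-feedback bounds then differ by a universal factor. For example, deterministic linear costs have $d'\ge d-n$.

Taking $f_i=0$ and $V=\mathbb R^d$, and using $\Psi_F\le\Psi_0$ from the same lemma, gives the minimax rate.

**Corollary 1.** *Let $d\ge\ln(12M)$ and $T\ge1$. The minimax risk over A.1–A.2 with sample feedback lies between $\Psi_0\big(1/(256\sqrt T)\big)$ and $\Psi_0(6/\sqrt T)$. For $\mu=0$, this reads*
$$
\frac{\mathcal K}{256\sqrt T}\ \le\ \text{minimax risk}\ \le\ \frac{6\,\mathcal K}{\sqrt T}.
$$
*For $\mu=0$ and $T\ge d/2$, the minimax risk with bandit feedback is at least $\frac{\mathcal K}{256}\sqrt{d/(2T)}$.*

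For smaller $d$ and $\mu=0$, the lower bounds lose a factor $O(\ln(12M)/d)$. We do not know whether any loss is necessary.

### 3.3 Risk analysis

#### 3.3.1 Preliminaries

**Fact 1.** *Let $H_\lambda\succ0$.*

(a) *Every matrix $\mathbf x$ with $n$ rows satisfies $\|\mathbf x_i\|^2\le\rho_i(\lambda)\|\mathbf x\|_{H_\lambda}^2$.*

(b) *If $\mathbb E\langle\mathbf v_i,\mathbf v_j\rangle=0$ for $i\ne j$, then $\mathbb E\|\mathbf v\|^2_{H_\lambda^{-1}}=\sum_i\rho_i(\lambda)\mathbb E\|\mathbf v_i\|^2$.*

Part (a) is Cauchy–Schwarz in each column, and (b) follows by expanding the trace. The next lemma applies to both $F$ and $\widehat F$. It is proved in Appendix A.

**Lemma 1.** *Let $F-\frac\mu2\|\cdot\|^2$ be finite and convex, and let $\tau>0$. Then $J_{F,\tau}$ has a unique minimizer $(\mathbf x,Y)$ over $\mathcal F^+$, and the following hold.*

(a) *$\Psi_F(\tau)=F^*-J_{F,\tau}(\mathbf x,Y)$.*

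(b) *The infimum in (2) is attained at a $\lambda$ with $H_\lambda\succ0$ and $Y=\tau H_\lambda^{-1}\mathbf G$. In particular, $\langle\mathbf G,Y\rangle=\tau\mathcal R(\lambda)$. For all $(\mathbf x',Y')\in\mathcal F^+$,*
$$J_{F,\tau}(\mathbf x',Y')\ge J_{F,\tau}(\mathbf x,Y)+\tfrac12\|\mathbf x'-\mathbf x\|^2_{H_\lambda}.$$

(c) *$\Psi_F\le\Psi_0$, and $t^2\Psi_F(\tau)\le\Psi_F(t\tau)\le t\Psi_F(\tau)$ for $0<t\le1$.*

#### 3.3.2 Proof of Theorem 1

We use replace-one stability [12], in a norm determined by the data. Let $\lambda$ be the multiplier that Lemma 1 gives for $\widehat F$.

Replace one sample $\xi$ of node $i$ by an independent copy $\xi'$, and mark the resulting solution and multiplier with primes. Define
$$
\Gamma=f_i(\hat{\mathbf x}_i,\xi')-f_i(\hat{\mathbf x}'_i,\xi')+f_i(\hat{\mathbf x}'_i,\xi)-f_i(\hat{\mathbf x}_i,\xi),\qquad u=\|\hat{\mathbf x}_i-\hat{\mathbf x}'_i\|.
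$$
Apply Lemma 1(b) to each of the two problems at the other's solution, and add. The terms common to both objectives cancel, so Fact 1(a) gives
$$
\frac\Gamma T\ge\frac{u^2}{2\rho_i(\lambda)}+\frac{u^2}{2\rho_i(\lambda')}.
$$
By convexity, $\Gamma\le(a+a')u$, where $a=\|\nabla f_i(\hat{\mathbf x}_i,\xi')\|$ and $a'=\|\nabla f_i(\hat{\mathbf x}'_i,\xi)\|$. Writing $\Gamma=2\Gamma-\Gamma$, we obtain
$$
\Gamma\le\Big(2au-\frac{Tu^2}{2\rho_i(\lambda)}\Big)+\Big(2a'u-\frac{Tu^2}{2\rho_i(\lambda')}\Big)\le\frac2T\big(a^2\rho_i(\lambda)+a'^2\rho_i(\lambda')\big).
$$

The sample $\xi'$ is independent of $(\hat{\mathbf x},\lambda)$. Hence $\mathbb E[a^2\rho_i(\lambda)]\le G_i^2\,\mathbb E\rho_i(\lambda)$, and the primed term has the same expectation. Exchangeability also gives
$$\mathbb E\Gamma=2\,\mathbb E[f_i(\hat{\mathbf x}_i,\xi')-f_i(\hat{\mathbf x}_i,\xi)].$$
Average over the samples of each node and sum over nodes. Since $\tau^2=2/T$,
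$$
\mathbb E[F(\hat{\mathbf x})-\widehat F(\hat{\mathbf x})]\le\frac2T\,\mathbb E\mathcal R(\lambda)=\tau\,\mathbb E\langle\mathbf G,\widehat Y\rangle.\tag{5}
$$

Because $(\mathbf x^*,0)\in\mathcal F^+$, we have $J_{\widehat F,\tau}(\hat{\mathbf x},\widehat Y)\le\widehat F(\mathbf x^*)$. Put $U=F(\hat{\mathbf x})-F^*+\frac\mu2\|\widehat Y\|^2$. Taking expectations and adding (5) gives
$$\mathbb EU\le2\tau\,\mathbb E\langle\mathbf G,\widehat Y\rangle.$$
Lemma 1(a), applied to $F$ with parameter $4\tau$, gives the pointwise bound $4\tau\langle\mathbf G,\widehat Y\rangle-U\le\Psi_F(4\tau)$. Therefore
$$
\mathbb EF(\hat{\mathbf x})-F^*\le\mathbb EU\le\mathbb E\big[4\tau\langle\mathbf G,\widehat Y\rangle-U\big]\le\Psi_F(4\tau).\qquad\square
$$

#### 3.3.3 Proof of Theorem 2

The gradient of (4) has orthogonal parts $\nabla f_i$ and $-G_i\boldsymbol\eta_i$. Since $h\le1/16$, its second moment is at most $G_i^2(\frac14+\frac12+h^2)\le G_i^2$. The objective is
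$$F_{\mathbf S}(\mathbf x)=F(\mathbf x)-\frac h{\sqrt{d'}}\langle\mathbf G\mathbf S,\mathbf x^V\rangle.$$

**The value when $\mathbf S$ is known.** We project the auxiliary coordinates into $V$, using $\mathbf S$ itself as the projection matrix. Random rounding of this kind goes back to [14]. Related arguments give lower bounds for estimation over intersections of ellipsoids [15].

Let $(\mathbf x^\circ,Y)$ minimize $J_{F,\tau}$ for $\tau=h/(2\alpha)$. Deleting the $V$-component of $\mathbf x^\circ$ preserves feasibility and does not increase the objective. By uniqueness, that component is zero. Put $\boldsymbol\phi=Y\mathbf S/\sqrt{d'}$, with rows in $V$, and define the event
$$\mathcal A=\{\|\Delta_e\boldsymbol\phi\|\le\alpha\|\Delta_eY\|\text{ for all }e\}.$$
The point $\mathbf x^\circ+\alpha^{-1}\boldsymbol\phi\mathbf 1_{\mathcal A}$ always lies in $\mathcal F$.

For a unit vector $\mathbf u$, a uniform sign vector $\mathbf s$ and an independent standard normal $g$,
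$$\mathbb Ee^{\langle\mathbf u,\mathbf s\rangle^2/4}=\mathbb Ee^{g\langle\mathbf u,\mathbf s\rangle/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Markov's inequality and a union bound give $\mathbb P(\mathcal A^c)\le M2^{d'/2}e^{-\alpha^2d'/4}\le1/12$.

By Lemma 1(b), the matrix $Q=\mathbf GY=\tau\mathbf GH_\lambda^{-1}\mathbf G$ is positive semidefinite. The variable $Z=\operatorname{tr}(\mathbf S^{\mathsf T}Q\mathbf S)/d'$ therefore satisfies
$$\mathbb EZ=\operatorname{tr}Q=\langle\mathbf G,Y\rangle,\qquad \mathbb EZ^2\le(\operatorname{tr}Q)^2+2\|Q\|^2\le3(\operatorname{tr}Q)^2.$$
Cauchy–Schwarz yields $\mathbb E[Z\mathbf 1_{\mathcal A}]\ge\frac12\langle\mathbf G,Y\rangle$. Since $\mathbb E\|\boldsymbol\phi\|^2=\|Y\|^2$, we get
$$
\mathbb EF_{\mathbf S}^*\le F(\mathbf x^\circ)+\frac\mu2\|Y\|^2-\frac h{2\alpha}\langle\mathbf G,Y\rangle=F^*-\Psi_F\Big(\frac h{2\alpha}\Big).\tag{6}
$$

**The value of an algorithm.** Treat the samples $\xi_i$ as part of the algorithm's random seed. The answer to a call is then determined by $P\boldsymbol\eta_i$, where $P$ is an orthogonal projection of rank at most $\kappa$ chosen from the past. We may reveal all of $P\boldsymbol\eta_i$.

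Let $\bar{\mathbf S}$ be the conditional mean of $\mathbf S$ given the seed and these observations. The next lemma is proved in Appendix A. Its second part uses the coordinate-flipping argument familiar from [16].

**Lemma 2.** *For $i\ne j$, $\mathbb E\langle\bar{\mathbf S}_i,\bar{\mathbf S}_j\rangle=0$. For every $i$, $\mathbb E\|\bar{\mathbf S}_i\|^2\le4h^2\kappa T$.*

Fix $\lambda$ with $H_\lambda\succ0$, and write $\hat{\mathbf x}=\hat{\mathbf x}^\perp+\hat{\mathbf x}^V$. Feasibility gives $\|\hat{\mathbf x}^\perp\|^2_{L_\lambda}+\|\hat{\mathbf x}^V\|^2_{L_\lambda}\le c(\lambda)$. Hence
$$
F(\hat{\mathbf x})=F(\hat{\mathbf x}^\perp)+\tfrac\mu2\|\hat{\mathbf x}^V\|^2\ge\mathcal D_F(\lambda)+\tfrac12\|\hat{\mathbf x}^V\|^2_{H_\lambda}.
$$
Condition on the observations and complete the square. Fact 1(b) and Lemma 2 then give
$$
\mathbb EF_{\mathbf S}(\hat{\mathbf x})\ge\mathcal D_F(\lambda)-\frac{h^2}{2d'}\mathbb E\|\mathbf G\bar{\mathbf S}\|^2_{H_\lambda^{-1}}\ge\mathcal D_F(\lambda)-\frac12\Big(\frac h{4\alpha}\Big)^2\mathcal R(\lambda).
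$$
Optimizing $\lambda$ shows that $\mathbb EF_{\mathbf S}(\hat{\mathbf x})\ge F^*-\Psi_F(h/(4\alpha))$. By (6) and Lemma 1(c), the risk is at least
$$\Psi_F\Big(\frac h{2\alpha}\Big)-\Psi_F\Big(\frac h{4\alpha}\Big)\ge\Psi_F\Big(\frac h{4\alpha}\Big),$$
which is the stated lower bound.

**The risk of Algorithm 1.** Some minimizer of $F$ has no $V$-component, so $F_{\mathbf S}^*\le F^*$. Minimizing over the two components separately gives
$$
\mathcal D_{F_{\mathbf S}}(\lambda)=\mathcal D_F(\lambda)-\frac{h^2}{2d'}\|\mathbf G\mathbf S\|^2_{H_\lambda^{-1}},
$$
whose mean is $\mathcal D_F(\lambda)-\frac{h^2}2\mathcal R(\lambda)$. Theorem 1 therefore bounds the average risk by $\Psi_F\big(\sqrt{32/T+h^2}\big)\le\Psi_F(6/\sqrt T)$. $\square$

## 4 Decentralized compressed optimization with Sample and Bandit feedback

We now take $\mu=0$. Each sample supplies only one subgradient or two function values, and each node makes one compressed broadcast per sample. In contrast to [3], queries may lie outside the ball of radius $R$.

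### 4.1 Algorithm: Compressed Communication

Let $\lambda^*$ attain (3), and set
$$
w_e=\frac12\Big(\lambda_e^*+\frac1{Mr_e^2}\Big),\qquad L=L_w .
$$
Then $c(w)\le1$ and $\mathcal R(w)\le2\mathcal K^2$. These weights involve no data and are computed in advance, as mixing matrices usually are.

Let $D$ be the diagonal part of $L$, so that $L\preceq2D$. Let $\chi\ge1$ be the reciprocal of the smallest eigenvalue of $D^{-1/2}LD^{-1/2}$.

The algorithm runs $N$ phases. Put $\nu=1$ for sample feedback and $\nu=2d$ for bandit feedback, and define
$$
b=\Big\lceil\frac{6\chi}\omega\ln(48N)\Big\rceil,\qquad \Lambda=\sqrt{2n}\,\mathcal K,\qquad \varepsilon=\frac{\Lambda\sqrt{M+\sqrt d}}N,
$$
$$
\zeta_i=\frac\varepsilon{nG_i},\qquad \sigma^2=\frac{2\nu\mathcal K^2}b,\qquad \gamma=\frac1{4\varepsilon N^2+2\sigma N^{3/2}} .
$$
At a point $\mathbf q_i$, the gradient estimates for the two feedback models are, respectively,
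$$
\nabla f_i(\mathbf q_i+\zeta_i\mathbf u,\xi_i),\qquad \frac d{2\zeta_i}\big[f_i(\mathbf q_i+\zeta_i\mathbf u,\xi_i)-f_i(\mathbf q_i-\zeta_i\mathbf u,\xi_i)\big]\mathbf u.\tag{7}
$$
The vector $\mathbf u$ is drawn afresh, uniformly from the unit ball in the first case and from the unit sphere in the second.

The constraints enter through a penalty and a final rescaling:
$$
\Pi(\mathbf x)=\frac{M\Lambda^2}{2\varepsilon}\sum_ew_e\big(\|\Delta_e\mathbf x\|-r_e\big)_+^2,\qquad \theta(\mathbf x)=\max\Big\{1,\max_e\frac{\|\Delta_e\mathbf x\|}{r_e}\Big\}.
$$

> **Algorithm 2: Compressed preconditioned optimization (at node $i$)**
>
> **Initialize:** $\mathbf x_j=\mathbf z_j=0$. Throughout, $j$ ranges over $\mathcal N_i\cup\{i\}$.
>
> For $k=1,\dots,N$:
>
> 1. Set $\mathbf q_j=\frac{k-1}{k+1}\mathbf x_j+\frac2{k+1}\mathbf z_j$.
> 2. Let $\mathbf v_i$ be $\nabla_i\Pi(\mathbf q)$ plus the average of $b$ estimates (7).
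> 3. Set $\tilde{\mathbf p}_i=0$ and $\mathbf p_j=0$. Repeat $b$ times:
>    - Update $\tilde{\mathbf p}_i\leftarrow\tilde{\mathbf p}_i-\frac\omega{6L_{ii}}\big((L\mathbf p)_i-\mathbf v_i\big)$.
>    - Broadcast $\mathbf c_i=\mathcal C(\tilde{\mathbf p}_i-\mathbf p_i)$.
>    - Update $\mathbf p_j\leftarrow\mathbf p_j+\mathbf c_j$.
> 4. Update $\mathbf z_j\leftarrow\mathbf z_j-\gamma k\,\mathbf p_j$, and then $\mathbf x_j\leftarrow\frac{k-1}{k+1}\mathbf x_j+\frac2{k+1}\mathbf z_j$.
>
> **Output:** $\hat{\mathbf x}_i=\mathbf x_i/\theta(\mathbf x)$. The nodes find $\theta(\mathbf x)$ by flooding one scalar maximum for at most $n$ rounds.

The vectors $\mathbf p_j,\mathbf z_j,\mathbf x_j,\mathbf q_j$ depend only on the broadcasts of node $j$. Every neighbor therefore holds exact copies of them, and steps 1–4 are local.

The method combines accelerated stochastic approximation [17], randomized smoothing [18, 19], Laplacian preconditioning [9], and compression of differences [3, 4].

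### 4.2 Main Result: Compressed Communication

**Theorem 3.** *Assume A.1–A.2 and $\mu=0$. Algorithm 2 uses $T=Nb$ oracle calls and $T$ compressed broadcasts per node, followed by the scalar flooding. Its output always lies in $\mathcal F$, and*
$$
\mathbb EF(\hat{\mathbf x})-F^*\le14\,\mathcal K\sqrt{\frac\nu T}+24\,\mathcal K\,\frac{b\sqrt{n(M+\sqrt d)}}T .
$$

The second term is $O(\log T/(\omega T))$ for a fixed network and dimension. Once $T\ge b^2n(M+\sqrt d)/\nu$, the bound is $O(\mathcal K\sqrt{\nu/T})$. This matches Corollary 1 for both kinds of feedback.

### 4.3 Convergence analysis

#### 4.3.1 Preliminaries

Write $\|\cdot\|_*=\|\cdot\|_{L^{-1}}$. Define $\widetilde F(\mathbf x)=\sum_i\mathbb Ef_i(\mathbf x_i+\zeta_i\mathbf u,\xi_i)$, with $\mathbf u$ uniform in the unit ball, and let $\Phi=\widetilde F+\Pi$. The following lemmas are proved in Appendix B.

**Lemma 3.** *The function $\Phi$ is convex and $\varepsilon N^2$-smooth in $\|\cdot\|_L$. Moreover:*

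(a) *$\Phi(\mathbf x^*)\le F^*+\varepsilon$, and $F^*\le F(\mathbf x/\theta(\mathbf x))\le\Phi(\mathbf x)+\varepsilon$ for all $\mathbf x$.*

(b) *Conditionally on the earlier phases, $\mathbb E\mathbf v=\nabla\Phi(\mathbf q)$ and $\mathbb E\|\mathbf v-\nabla\Phi(\mathbf q)\|_*^2\le\sigma^2$.*

**Lemma 4.** *Conditionally on everything before step 3, its result satisfies $\mathbb E\|L\mathbf p-\mathbf v\|_*^2\le\|\mathbf v\|_*^2/(24N)$.*

#### 4.3.2 Proof of Theorem 3

Feasibility follows from the definition of $\theta$. Let $\mathbf x^k,\mathbf z^k$ be the values after phase $k$. Put $A_k=k(k+1)/2$ and
$$
U_k=A_k\big(\Phi(\mathbf x^k)+\varepsilon-F^*\big)+\frac1{2\gamma}\|\mathbf z^k-\mathbf x^*\|_L^2 .
$$
Both terms are nonnegative by Lemma 3(a). Since $\|\mathbf x^*\|_L^2\le c(w)\le1$, we have $U_0\le1/(2\gamma)$.

In phase $k$, let $\mathbf g=\nabla\Phi(\mathbf q)$. We have $\mathbf x^k-\mathbf q=-\gamma k^2\mathbf p/A_k$. Smoothness, together with $k^2\le2A_k$ and $\gamma\varepsilon N^2\le\frac14$, gives
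$$
A_k\Phi(\mathbf x^k)\le A_k\Phi(\mathbf q)-\gamma k^2\langle\mathbf g,\mathbf p\rangle+\tfrac14\gamma k^2\|\mathbf p\|_L^2.
$$
Since $A_k\mathbf q=A_{k-1}\mathbf x^{k-1}+k\mathbf z^{k-1}$, convexity gives
$$
A_k\Phi(\mathbf q)\le A_{k-1}\Phi(\mathbf x^{k-1})+k\Phi(\mathbf x^*)+k\langle\mathbf g,\mathbf z^{k-1}-\mathbf x^*\rangle .
$$
Combining these and expanding $\|\mathbf z^k-\mathbf x^*\|_L^2$, we find
$$
U_k-U_{k-1}\le2k\varepsilon+k\langle\mathbf g-L\mathbf p,\mathbf z^{k-1}-\mathbf x^*\rangle+\gamma k^2\Big(\tfrac34\|\mathbf p\|_L^2-\langle\mathbf g,\mathbf p\rangle\Big).\tag{8}
$$

Write $L\mathbf p=\mathbf g+\mathbf a+\mathbf a'$, with sampling error $\mathbf a=\mathbf v-\mathbf g$ and solver error $\mathbf a'=L\mathbf p-\mathbf v$. The last parenthesis in (8) equals
$$
-\tfrac14\|\mathbf g\|_*^2+\tfrac12\langle\mathbf g,L^{-1}(\mathbf a+\mathbf a')\rangle+\tfrac34\|\mathbf a+\mathbf a'\|_*^2.
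$$
By Young's inequality, this is at most
$$-\tfrac18\|\mathbf g\|_*^2+\tfrac52\|\mathbf a\|_*^2+\tfrac52\|\mathbf a'\|_*^2 .$$
In the inner-product term of (8), the contribution of $\mathbf a$ has conditional mean zero. The contribution of $\mathbf a'$ is at most
$$
\frac{\gamma k^2N}2\|\mathbf a'\|_*^2+\frac1{2\gamma N}\|\mathbf z^{k-1}-\mathbf x^*\|_L^2\le\frac{\gamma k^2N}2\|\mathbf a'\|_*^2+\frac{U_{k-1}}N .
$$
Conditionally on the earlier phases, Lemmas 3 and 4 give $\frac{N+5}2\,\mathbb E\|\mathbf a'\|_*^2\le\frac18(\|\mathbf g\|_*^2+\sigma^2)$. The terms in $\|\mathbf g\|_*^2$ cancel, leaving
$$
\mathbb EU_k\le\Big(1+\frac1N\Big)\mathbb EU_{k-1}+2k\varepsilon+3\gamma k^2\sigma^2 .
$$

Iterate this inequality, using $(1+1/N)^N\le2.72$ and $\sum_kk^2\le NA_N$. By Lemma 3(a),
$$
\mathbb EF(\hat{\mathbf x})-F^*\le\frac{\mathbb EU_N}{A_N}\le2.72\Big(\frac1{\gamma N^2}+2\varepsilon+3\gamma N\sigma^2\Big)\le2.72\Big(6\varepsilon+\frac{7\sigma}{2\sqrt N}\Big).
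$$
Substituting $\varepsilon$, $\sigma$ and $N=T/b$ completes the proof. $\square$

## 5 Examples

### 5.1 Symmetric networks

Let $\mu=0$, $G_i=G$ and $r_{ij}=r\le R$. Suppose the graph is vertex-transitive and edge-transitive. Since $\mathcal R$ is convex, averaging over automorphisms shows that (3) has a minimizer with one value on graph edges and another on ground edges.

These values are at most $1/(mr^2)$ and $1/(nR^2)$, and half of each bound is feasible. If $\beta_1,\dots,\beta_n$ are the eigenvalues of the unweighted Laplacian, then, up to a factor two,
$$
\mathcal K^2\asymp G^2\sum_{l=1}^n\Big(\frac1{nR^2}+\frac{\beta_l}{mr^2}\Big)^{-1}.
$$
On a torus of side $s$ and fixed dimension, the eigenvalues have order $\|\mathbf k\|^2/s^2$, where $\mathbf k$ has integer entries in $(-s/2,s/2]$. Summing gives the table below. For $d\ge\ln(12M)$, the minimax risk per node has the order of $G/\sqrt T$ times the middle column.

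| Network | Order of $\mathcal K/(nG)$ | Full $\sqrt n$ gain exactly when |
|---|---|---|
| Ring | $R/\sqrt n+\sqrt{rR}$ | $r\lesssim R/n$ |
| Two-dimensional torus | $R/\sqrt n+r\sqrt{\ln(2\min\{\sqrt n,R/r\})}$ | $r\lesssim R/\sqrt{n\ln n}$ |
| Three-dimensional torus | $R/\sqrt n+r$ | $r\lesssim R/\sqrt n$ |
| Complete graph | $R/\sqrt n+r$ | $r\lesssim R/\sqrt n$ |

A three-dimensional torus is thus statistically as good as the complete graph, although its spectral gap tends to zero. The planar factor parallels the one in the optimal matching theorem [20]. For comparison, the bound of [3] corresponds to at least $R\sqrt m/\omega$ in the middle column.

### 5.2 Irregular networks

**Uniform weights can lose a power of $n$.** Take the ring with $r=R/n$, and add all chords among $n/2$ consecutive nodes. Adding constraints cannot increase $\mathcal K$, so $\mathcal K=O(GR\sqrt n)$.

Now require one weight on graph edges and another on ground edges. The budget $c(\lambda)\le1$ limits them to $O(1/R^2)$ and $1/(nR^2)$. A tent function of height one and width $\sqrt n$ on the chord-free arc has energy $O(1/(R^2\sqrt n))$. By Fact 1(a), $\Omega(n)$ nodes have $\rho_i=\Omega(R^2\sqrt n)$. Hence $\sqrt{\mathcal R(\lambda)}=\Omega(GRn^{3/4})$, a loss of $n^{1/4}$.

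**Few constraints carry the benefit.** For $\mu=0$, on any network, all but $9n$ proximity constraints can be deleted while at most doubling $\mathcal K$.

To see this, take $\lambda$ and $Y$ from Lemma 1 for zero costs, where $\mathbf x=0$. Then $c(\lambda)\mathcal R(\lambda)=\mathcal K^2$, and complementary slackness gives $\|\Delta_eY\|=r_e$ on the support of $\lambda$.

By Batson, Spielman and Srivastava [21], a weighted graph on $n+1$ vertices has a reweighted subgraph with at most $9n$ edges and $L_\lambda\preceq L_{\lambda'}\preceq4L_\lambda$. Therefore $\mathcal R(\lambda')\le\mathcal R(\lambda)$ and $c(\lambda')=\|Y\|^2_{L_{\lambda'}}\le4c(\lambda)$, which proves the claim.

## A Omitted Technical Details from Section 3

**Proof of Lemma 1.** The set $\mathcal F^+$ is compact, and the origin is strictly feasible. A minimizer and an optimal multiplier therefore exist, and strong duality holds. The Lagrangian separates as
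$$
\Big[F(\mathbf x)+\tfrac12\|\mathbf x\|_{L_\lambda}^2-\tfrac12c(\lambda)\Big]+\Big[\tfrac12\|Y\|_{H_\lambda}^2-\tau\langle\mathbf G,Y\rangle\Big].
$$
The first bracket has infimum $\mathcal D_F(\lambda)$. If $H_\lambda\succ0$, the second has minimum $-\frac{\tau^2}2\mathcal R(\lambda)$, attained only at $Y=\tau H_\lambda^{-1}\mathbf G$. If $H_\lambda\mathbf u=0$ with $\mathbf u\ne0$, it is unbounded below along multiples of $\mathbf u(\mathbf G\mathbf u)^{\mathsf T}$. This proves (a) and the identities in (b).

At the optimal multiplier, the Lagrangian is $1$-strongly convex in $\|\cdot\|_{H_\lambda}$ and is minimized at $(\mathbf x,Y)$. It equals $J_{F,\tau}$ there and is at most $J_{F,\tau}$ on $\mathcal F^+$. This gives the growth inequality in (b), and also uniqueness.

For (c), write part (a) as
$$
\Psi_F(\tau)=\max_{\mathcal F^+}\Big\{\tau\langle\mathbf G,Y\rangle-\Big[F(\mathbf x)-F^*+\tfrac\mu2\|Y\|^2\Big]\Big\}.
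$$
The bracket is nonnegative, so $\Psi_F(t\tau)\le t\Psi_F(\tau)$. Dropping $F(\mathbf x)-F^*$ and noting that $(0,Y)\in\mathcal F^+$ gives $\Psi_F\le\Psi_0$. Finally, $F^*-\mathcal D_F\ge0$ in (2), so $\Psi_F(t\tau)\ge t^2\Psi_F(\tau)$. $\square$

**Proof of Lemma 2.** Fix the seed. The likelihood of the observations is a product of Gaussian densities, one for each call, and each factor involves just one row of $\mathbf S$. This remains true for adaptive queries. The rows are thus conditionally independent, and for $i\ne j$,
$$\mathbb E\langle\bar{\mathbf S}_i,\bar{\mathbf S}_j\rangle=\mathbb E\langle\mathbf S_i,\mathbf S_j\rangle=0.$$

Let $\mathbb P_{\mathbf S}$ be the law of the observations, and let $\mathbf S^{il}$ be $\mathbf S$ with entry $(i,l)$ flipped. The flip shifts the mean of $\boldsymbol\eta_i$ by $2h/\sqrt{d'}$ along the $l$th basis vector $\mathbf e_l$. If $P_{it}$ is the projection used in call $t$ of node $i$, the chain rule gives
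$$
\sum_l\mathrm{KL}(\mathbb P_{\mathbf S}\|\mathbb P_{\mathbf S^{il}})=4h^2\,\mathbb E_{\mathbb P_{\mathbf S}}\sum_{t=1}^T\sum_l\|P_{it}\mathbf e_l\|^2\le4h^2\kappa T.\tag{9}
$$
Revealing all other entries of $\mathbf S$ can only increase $\mathbb E\bar S_{il}^2$, by Jensen's inequality. Two equally likely laws then remain, with densities $p$ and $q$. The second moment of the conditional mean of the sign is
$$
\frac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q).
$$
Average over $\mathbf S$, sum over $l$, and apply (9). $\square$

## B Omitted Technical Details from Section 4

**Proof of Lemma 3.** By A.1–A.2, the function $F_i=\mathbb Ef_i(\cdot,\xi_i)$ is convex and $G_i$-Lipschitz. Its smoothing satisfies $F_i\le\widetilde F_i\le F_i+G_i\zeta_i$, so $F\le\widetilde F\le F+\varepsilon$. By [18], for $\mathbf u$ uniform on the sphere,
$$
\nabla\widetilde F_i(\mathbf q_i)=\frac d{\zeta_i}\,\mathbb E[F_i(\mathbf q_i+\zeta_i\mathbf u)\mathbf u].\tag{10}
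$$

*Smoothness.* Since $\mathbb E|\langle\mathbf u,\mathbf y\rangle|\le\|\mathbf y\|/\sqrt d$, the gradient (10) is $(\sqrt dG_i/\zeta_i)$-Lipschitz. By Fact 1(a), $\widetilde F$ is smooth in $\|\cdot\|_L$ with constant
$$\sum_i\frac{\sqrt d\,G_i\rho_i(w)}{\zeta_i}=\frac{\sqrt d\,n\mathcal R(w)}\varepsilon\le\frac{\sqrt d\,\Lambda^2}\varepsilon.$$
Half the squared distance to a ball is convex and $1$-smooth, so $\Pi$ is convex and $(M\Lambda^2/\varepsilon)$-smooth in $\|\cdot\|_L$. The two constants sum to $\varepsilon N^2$.

*Part (a).* The first claim follows from $\Pi(\mathbf x^*)=0$. For the second, Fact 1(a) shows that $F$ is Lipschitz in $\|\cdot\|_L$ with constant $\sum_iG_i\sqrt{\rho_i(w)}\le\Lambda$. Write $\theta=\theta(\mathbf x)$. The point $\mathbf x/\theta$ is feasible, so $\|\mathbf x/\theta\|_L\le1$ and
$$F^*\le F(\mathbf x/\theta)\le F(\mathbf x)+\Lambda(\theta-1).$$
Since $w_er_e^2\ge1/(2M)$, the most violated edge gives
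$$\Pi(\mathbf x)\ge\frac{\Lambda^2(\theta-1)^2}{4\varepsilon}\ge\Lambda(\theta-1)-\varepsilon.$$
Together with $F\le\widetilde F$, these prove (a).

*Part (b).* Both estimates in (7) have mean $\nabla\widetilde F_i(\mathbf q_i)$, the second by (10) and symmetry. The first has second moment at most $G_i^2$.

A bound linear in $d$ for the second is due to Shamir [22] for Lipschitz costs. Under A.2 we obtain it as follows. Let $\varphi(\mathbf u)$ be the bracket in (7). For fixed $\xi_i$, it is an odd Lipschitz function on the sphere. Its tangential gradient has norm at most
$$\zeta_i\big(\|\nabla f_i(\mathbf q_i+\zeta_i\mathbf u,\xi_i)\|+\|\nabla f_i(\mathbf q_i-\zeta_i\mathbf u,\xi_i)\|\big)$$
almost everywhere. For $d\ge2$, the Poincaré inequality on the sphere has constant $1/(d-1)$, and so $\mathbb E\varphi^2\le4\zeta_i^2G_i^2/(d-1)$. For $d=1$, integrating the derivative gives $\mathbb E\varphi^2\le4\zeta_i^2G_i^2$. In both cases the estimate has second moment at most $2dG_i^2$.

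The errors are independent across samples and nodes. Fact 1(b) therefore gives $\mathbb E\|\mathbf v-\nabla\Phi(\mathbf q)\|_*^2\le\nu\mathcal R(w)/b\le\sigma^2$. $\square$

**Proof of Lemma 4.** We use a Lyapunov argument of the type in [23]. Put $\eta=\omega/6$, $\mathbf y=\tilde{\mathbf p}-L^{-1}\mathbf v$ and $\mathbf h=\mathbf p-\tilde{\mathbf p}$. One repetition changes $\tilde{\mathbf p}$ by $\mathbf s=-\eta D^{-1}L(\mathbf y+\mathbf h)$. A superscript $+$ denotes the value after this repetition.

Taking the squared $D$-norm of $\mathbf s/\eta+D^{-1}L\mathbf y=-D^{-1}L\mathbf h$ gives
$$
2\langle L\mathbf y,\mathbf s\rangle=\eta\|L\mathbf h\|^2_{D^{-1}}-\eta\|L\mathbf y\|^2_{D^{-1}}-\eta^{-1}\|\mathbf s\|_D^2.
$$
The spectrum of $D^{-1/2}LD^{-1/2}$ lies in $[1/\chi,2]$. Hence
$$
\|\mathbf y^+\|_L^2\le\Big(1-\frac\eta\chi\Big)\|\mathbf y\|_L^2+4\eta\|\mathbf h\|_D^2-\Big(\frac1\eta-2\Big)\|\mathbf s\|_D^2 .
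$$
Definition 1, applied row by row, and Young's inequality give
$$
\mathbb E\|\mathbf h^+\|_D^2\le(1-\omega)\|\mathbf s-\mathbf h\|_D^2\le\Big(1-\frac\omega2\Big)\|\mathbf h\|_D^2+\frac2\omega\|\mathbf s\|_D^2 .
$$
Let $W=\|\mathbf y\|_L^2+2\|\mathbf h\|_D^2$. In the resulting bound on $\mathbb EW^+$, the coefficient of $\|\mathbf s\|_D^2$ is $2-2/\omega\le0$, and that of $\|\mathbf h\|_D^2$ is $2(1-\omega/6)$. Thus $\mathbb EW^+\le(1-\omega/(6\chi))W$.

Initially $W=\|\mathbf v\|_*^2$, and at all times $\|L\mathbf p-\mathbf v\|_*^2=\|\mathbf y+\mathbf h\|_L^2\le2W$. After $b$ repetitions,
$$
\mathbb E\|L\mathbf p-\mathbf v\|_*^2\le2e^{-\omega b/(6\chi)}\|\mathbf v\|_*^2\le\frac{\|\mathbf v\|_*^2}{24N}.\qquad\square
$$
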